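# An Elementary Convergence Proof for a Distributed Algorithm for Networked Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the coordinator-free algorithm of Hu, Xiao, and Hou for convex-concave games on networks with global affine constraints. We give a short proof of its convergence that uses only linear algebra, convexity, and compactness, with no appeal to maximal monotonicity or to a splitting theorem. The local payoffs are closed proper saddle functions, the consensus graph is connected, the preconditioner is positive definite, and the relaxation parameter lies in $(0,1)$. In this setting, the state of the algorithm converges if and only if some saddle point of the game admits Lagrange multipliers, and the output then converges to a saddle point. The original proof uses this multiplier condition, but the original statement omits it. Two examples show that the statement is false without it.**

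***Index Terms*—Saddle points, games on networks, Douglas-Rachford iteration, Lagrange multipliers.**

## I. INTRODUCTION

In the games introduced by Hu, Xiao, and Hou [1], two teams compete over a sum of local payoffs. Each team controls variables throughout a network and must meet a constraint involving all of them. The main result of [1], its Theorem 3, asserts that a preconditioned Douglas-Rachford iteration reaches a saddle point using only messages between neighbors. The payoffs need not be smooth, finite, or strongly convex-concave.

This paper gives a direct proof of that result. The argument in [1] passes through three equivalence lemmas for successively larger games. It then shows that two operators are maximally monotone, using Rockafellar's theorem on saddle functions [2] and a sum theorem. Minty's theorem [3] makes their resolvents everywhere defined, and the theory of averaged operators [4] gives convergence. A similar plan is followed in [5] for generalized Nash equilibria. Short treatments of the Douglas-Rachford method, such as those of He and Yuan [6] and Svaiter [7], address the last step but take maximal monotonicity as given.

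Two observations make this machinery unnecessary. First, the variables that [1] introduces as multipliers for the multipliers can be read as slack variables. The three equivalence lemmas then reduce to the formula $(\mathcal A\cap\ker C)^\perp=\mathcal A^\perp+\operatorname{ran}C^T$. Second, one iteration amounts to two equations with the same skew-symmetric matrix. Adding them identifies the fixed points, and taking inner products gives the only estimate needed.

The statement in [1] requires one correction. It assumes that the game has a saddle point, whereas its proof needs a zero of a *sum* of subdifferential operators. We call such a point a regular saddle point. Without one, the output can diverge from every initial state, so the theorem as printed cannot be proved. We prove its entire conclusion under the hypothesis that the original proof uses.

The contributions are: 1) a self-contained proof of convergence when a regular saddle point exists, including solvability of the local subproblems; 2) the converse, that the state converges only in this case; 3) counterexamples to the uncorrected statement, and sufficient conditions under which it needs no correction.

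Several ingredients are known. The slack reading of a Laplacian term is used in decentralized optimization, for example by Yarmoshik *et al.* [8]. Our inequality (9) is the firm nonexpansiveness property of Lions and Mercier [9] and Eckstein and Bertsekas [10], and it is followed by the usual Fejér argument [4]. The Appendix adapts a classical argument for strictly convex-concave games [11]. For minimization problems, the link between multipliers and convergence of the state is recorded by Ryu, Liu, and Yin [12], who also exhibit failures caused by duality gaps. What we add is the reduction of the whole network theorem to Lemmas 1–3 below.

Section II fixes the terminology, and Section III formulates the game. Section IV contains the convergence proof. Section V examines the regularity hypothesis, and Section VI concludes.

## II. SADDLE FUNCTIONS

### A. Preliminaries

A function $K(x,y)$ on a product of Euclidean spaces, with values in $[-\infty,+\infty]$, is a *saddle function* if it is convex in $x$ and concave in $y$. It is *closed* if it is lower semicontinuous in $x$ and upper semicontinuous in $y$. It is *proper* if

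$$\operatorname{dom}K:=\{(x,y)\mid K(x,\cdot)<+\infty,\ K(\cdot,y)>-\infty\}$$

is nonempty. A *saddle point* is a pair $(x,y)$ with $K(x,y')\le K(x,y)\le K(x',y)$ for all $x',y'$.

For sets $U$ and $V$, the function $\mu_{U\times V}$ equals $0$ on $U\times V$, equals $+\infty$ when $x\notin U$, and equals $-\infty$ otherwise. As in [1], a sum containing $+\infty$ equals $+\infty$.

### B. Subgradients and the Local Step

Let $w=(x,y)$. We write $g=(g_x,g_y)\in T_K(w)$ if $K(w)$ is finite and, for all $x',y'$,

$$\begin{aligned}K(x',y)&\ge K(x,y)+g_x^T(x'-x),\\ K(x,y')&\le K(x,y)-g_y^T(y'-y).\end{aligned}\tag{1}$$

Suppose also that $g'\in T_K(w')$, where $w'=(x',y')$. Then $K(x',y)$ and $K(x,y')$ are finite, and (1) gives $K(x',y)-K(x,y')\ge g^T(w'-w)$. Exchanging $w$ and $w'$ and adding, we obtain

$$(g-g')^T(w-w')\ge0.\tag{2}$$

The next fact is needed to define the algorithm. It follows from [2], [3], and the Appendix proves it directly.

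**Proposition 1.** *Let $K$ be a closed proper saddle function and let $\sigma>0$. For every $s$ there is exactly one $w$ with $s\in w+\sigma T_K(w)$.*

We denote this point by $J_{\sigma K}(s)$.

## III. GAMES ON NETWORKS WITH GLOBAL CONSTRAINTS

### A. Game Formulation

Node $i\in\{1,\dots,m\}$ owns variables $x_i$ and $y_i$, either of which may be absent. Its payoff $K_i$ depends on these and on variables owned by its neighbors. Put $x=(x_i)$, $y=(y_i)$, $K=\sum_iK_i$, and

$$\mathcal F=\Big\{x\ \Big|\ \sum_i(F_ix_i-c_i)=0\Big\},\qquad \mathcal G=\Big\{y\ \Big|\ \sum_i(G_iy_i-d_i)=0\Big\}.$$

**Problem 1.** *Find a saddle point of $K+\mu_{\mathcal F\times\mathcal G}$.*

**Assumption 1.** *Every $K_i$ is a closed proper saddle function. The nodes are joined by a connected undirected consensus graph with positive edge weights.*

The communication and privacy assumptions of [1] concern implementation and do not affect the iterates.

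**Definition 1.** Regard each $K_i$ as a function of all of $(x,y)$. The point $(x,y)$ is a *regular saddle point* if

$$0\in T_{K_1}(x,y)+\dots+T_{K_m}(x,y)+T_{\mu_{\mathcal F\times\mathcal G}}(x,y).\tag{3}$$

Equivalently, $(x,y)\in\mathcal F\times\mathcal G$, and there are $g_i\in T_{K_i}(x,y)$ whose sum is orthogonal to all directions of the affine set $\mathcal F\times\mathcal G$. Summing (1) over $i$ shows that such a point solves Problem 1.

### B. Problem Reformulation

Let $\mathbf x_i$ and $\mathbf y_i$ consist of the variables of node $i$ and its copies of the neighboring variables on which $K_i$ depends. Stack these into $\mathbf x$ and $\mathbf y$, and put $K_a(\mathbf x,\mathbf y)=\sum_iK_i(\mathbf x_i,\mathbf y_i)$. Let $\mathcal A_x$ and $\mathcal A_y$ be the subspaces on which every copy equals its original. Define

$$\mathbf F\mathbf x=(F_ix_i)_i,\qquad \mathbf G\mathbf y=(G_iy_i)_i,\qquad c=(c_i)_i,\qquad d=(d_i)_i.$$

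Let $W$ be the weighted Laplacian of the consensus graph, acting blockwise on vectors with one block per node. The enlarged game of [1] has the payoff

$$K_e=K_a+\mu_{\mathcal A_x\times\mathcal A_y}+\eta^T(\mathbf F\mathbf x+Wu-c)+\xi^T(\mathbf G\mathbf y+Wv-d),\tag{4}$$

which is minimized over $(\mathbf x,\xi,u)$ and maximized over $(\mathbf y,\eta,v)$.

We group the variables by their role instead of by team:

$$p=(\mathbf x,u,\mathbf y,v),\qquad\lambda=(\eta,-\xi),\qquad z=(p,\lambda).$$

Set

$$Cp=(\mathbf F\mathbf x+Wu,\ \mathbf G\mathbf y+Wv),\qquad b=(c,d),\qquad \mathcal A=\{p\mid\mathbf x\in\mathcal A_x,\ \mathbf y\in\mathcal A_y\}.$$

Let $\pi(p)=(x,y)$ be the result of deleting $u$, $v$, and the copies. Let $T(p)$ be the set of vectors $g=(g_{\mathbf x},0,g_{\mathbf y},0)$ whose part $g_i$ at each node lies in $T_{K_i}(\mathbf x_i,\mathbf y_i)$. By summation over the nodes, such vectors satisfy (1) for $K_a$, and $T$ satisfies (2).

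Call $z=(p,\lambda)$ a *KKT point* if there are $g\in T(p)$ and $h\in\mathcal A^\perp$ with

$$p\in\mathcal A,\qquad Cp=b,\qquad g+h+C^T\lambda=0.\tag{5}$$

**Lemma 1.** *Under Assumption 1, the regular saddle points are exactly the points $\pi(p)$ for which some $(p,\lambda)$ is a KKT point. Every KKT point is a saddle point of $K_e$.*

*Proof.* Since the graph is connected, the range of $W$ consists of the vectors whose blocks sum to zero. Hence $\pi$ maps $\mathcal E=\{p\in\mathcal A\mid Cp=b\}$ onto $\mathcal F\times\mathcal G$. For $p,p'\in\mathcal E$ and $g\in T(p)$, the copies agree with their originals, so

$$g^T(p'-p)=\Big(\sum_ig_i\Big)^T\big(\pi(p')-\pi(p)\big),$$

where each $g_i$ is padded with zeros. Thus $\pi(p)$ is regular if and only if some $g\in T(p)$ is orthogonal to $\mathcal E-p=\mathcal A\cap\ker C$. This means $g\in\mathcal A^\perp+\operatorname{ran}C^T$, which is (5).

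Now assume (5). Every $p'\in\mathcal A$ satisfies $\lambda^T(Cp'-b)=-g^T(p'-p)$. Consequently, if only the minimizing team deviates and $\mathbf x'\in\mathcal A_x$, the last two terms of (4) add up to $-g_{\mathbf x}^T(\mathbf x'-\mathbf x)$. If only the maximizing team deviates and $\mathbf y'\in\mathcal A_y$, they add up to $g_{\mathbf y}^T(\mathbf y'-\mathbf y)$. By (1), neither team gains. Leaving $\mathcal A_x$ gives the value $+\infty$, and leaving $\mathcal A_y$ gives $-\infty$. □

## IV. CONVERGENCE WITHOUT A COORDINATOR

### A. The Algorithm

Fix positive step sizes $\rho,\check\epsilon_i,\hat\epsilon_i,\check\delta_i,\hat\delta_i$. Let $D$ be diagonal, with entries $\rho$ on $\mathbf x$ and $\mathbf y$, $\check\epsilon_i$ on $u_i$, and $\hat\epsilon_i$ on $v_i$. Let $\Delta$ be diagonal, with entries $\hat\delta_i$ on $\eta_i$ and $\check\delta_i$ on $\xi_i$. Define

$$P=\begin{bmatrix}D^{-1}&C^T\\ C&\Delta^{-1}\end{bmatrix},\qquad M=\begin{bmatrix}0&C^T\\-C&0\end{bmatrix}.$$

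Up to the order of the variables and the sign of $\xi$, $P$ is the preconditioner in [1, (23)].

**Assumption 2.** *$P$ is positive definite, and the relaxation parameter $\alpha$ lies in $(0,1)$.*

Write $\langle z,z'\rangle_P=z^TPz'$, and let $\|\cdot\|_P$ be the associated norm. Let $\Pi$ be the Euclidean projection onto $\mathcal A$. Let $J$ apply $J_{2\rho K_i}$ to each $(\mathbf x_i,\mathbf y_i)$, leaving $u$ and $v$ unchanged. For $Q\in\{\Pi,J\}$, define $S_Q(p,\lambda)=(p',\lambda')$ by

$$\lambda'=\lambda+\Delta(Cp-b),\qquad p'=Q\big(p-DC^T(2\lambda'-\lambda)\big).\tag{6}$$

Algorithm 3 of [1] is the iteration

$$\bar z^k=S_\Pi(z^k),\qquad\hat z^k=S_J(2\bar z^k-z^k),\qquad z^{k+1}=z^k+2\alpha(\hat z^k-\bar z^k).\tag{7}$$

Indeed, its first three loops evaluate $\bar z^k$ and $2\bar z^k-z^k$ node by node, and its last two evaluate $\hat z^k$ and $z^{k+1}$. We call $z^k$ the *state* and $\bar z^k$ the *output*. By Proposition 1, the iteration is defined for every $z^0$.

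### B. Convergence Analysis

Assumptions 1 and 2 are in force throughout this subsection.

**Lemma 2.** *We have $\bar z=S_\Pi(z)$ and $\hat z=S_J(2\bar z-z)$ if and only if $\bar p\in\mathcal A$ and, for some $h\in\mathcal A^\perp$ and $g\in T(\hat p)$,*

$$P(z-\bar z)=M\bar z+(2h,b),\tag{8a}$$

$$P(2\bar z-z-\hat z)=M\hat z+(2g,b).\tag{8b}$$

*Proof.* Vectors in $\mathcal A^\perp$ or in $T(p')$ have no $u$ or $v$ component, so $D$ multiplies them by $\rho$. Hence $p'=Q(s)$ if and only if $s-p'=2Df$ for some $f$, where we require $p'\in\mathcal A$ and $f\in\mathcal A^\perp$ for $Q=\Pi$, and $f\in T(p')$ for $Q=J$. Thus (6) reads

$$D^{-1}(p-p')=C^T(2\lambda'-\lambda)+2f,\qquad\Delta^{-1}(\lambda-\lambda')=b-Cp.$$

Adding $C^T(\lambda-\lambda')$ to the first equation and $C(p-p')$ to the second gives the equivalent form $P(z-z')=Mz'+(2f,b)$. Apply this to each of the two steps. □

With $\bar z$ and $\hat z$ as in Lemma 2, define the *residual* $r(z)=\bar z-\hat z$. Then (7) becomes $z^{k+1}=z^k-2\alpha r(z^k)$.

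**Lemma 3.** *The map $S_\Pi$ sends the zeros of $r$ onto the KKT points. Moreover, for all $z$ and $z'$,*

$$\langle r(z)-r(z'),z-z'\rangle_P\ge\|r(z)-r(z')\|_P^2.\tag{9}$$

*Proof.* If $\hat z=\bar z$, the sum of (8a) and (8b) gives $M\bar z+(g+h,b)=0$, which is (5). Conversely, given a KKT point $\bar z$ with its vectors $g$ and $h$, solve (8a) for $z$. Subtracting (8a) from $0=2M\bar z+2(g+h,b)$ gives (8b) with $\hat z=\bar z$, so $r(z)=0$.

For (9), let $\delta$ denote the difference between corresponding quantities for $z$ and $z'$. Multiply the difference of the equations (8a) by $\delta\bar z^T$, multiply that of the equations (8b) by $\delta\hat z^T$, and add. The terms in $M$ vanish by skew-symmetry, and $\delta\bar p^T\delta h=0$. What remains is

$$\langle\delta\bar z-\delta\hat z,\delta z\rangle_P-\|\delta\bar z-\delta\hat z\|_P^2=2\,\delta\hat p^T\delta g,$$

and the right side is nonnegative by (2). □

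**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If Problem 1 has a regular saddle point, then for every $z^0$ the state $z^k$ converges, and the output $\bar z^k$ converges to a saddle point $(p^*,\lambda^*)$ of $K_e$ for which $\pi(p^*)$ solves Problem 1. Conversely, if the state converges for some $z^0$, then a regular saddle point exists.*

*Proof.* By (9) and the Cauchy-Schwarz inequality, $r$ is Lipschitz continuous. Expanding the square and using (9) also gives

$$\|\delta z-2\alpha\,\delta r\|_P^2\le\|\delta z\|_P^2-4\alpha(1-\alpha)\|\delta r\|_P^2.\tag{10}$$

If a regular saddle point exists, then $r$ has a zero by Lemmas 1 and 3. For any zero $z^\circ$, (10) yields

$$\|z^{k+1}-z^\circ\|_P^2\le\|z^k-z^\circ\|_P^2-4\alpha(1-\alpha)\|r(z^k)\|_P^2.$$

Therefore $z^k$ is bounded and $r(z^k)\to0$. Let $z^\infty$ be a cluster point. It is a zero of $r$, so we may take $z^\circ=z^\infty$. The distances to $z^\infty$ are then nonincreasing and tend to zero along a subsequence, whence $z^k\to z^\infty$. Since $S_\Pi$ is affine, $\bar z^k\to S_\Pi(z^\infty)$. This limit is a KKT point by Lemma 3, and Lemma 1 gives the stated properties.

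Conversely, if $z^k$ converges, then $r(z^k)=(z^k-z^{k+1})/(2\alpha)\to0$. The limit is a zero of $r$, and Lemmas 3 and 1 produce a regular saddle point. □

**Remark 1.** The proof of [1, Theorem 3] invokes a splitting result that assumes a zero of the sum of the two operators in [1, (22)]. Written node by node, this is a solution of (5). Theorem 1 therefore covers every case to which that proof applies.

**Remark 2.** Without global constraints, the variables $u,v,\eta,\xi$ are absent and (7) is Algorithm 1 of [1] with step size $2\rho$. Hence Theorem 1 also contains [1, Theorem 1], with the same regularity hypothesis.

## V. THE REGULARITY HYPOTHESIS

Nothing in this section is needed for the proof of Theorem 1.

### A. Counterexamples

Let $f(s,t)=-2\sqrt{st}$ for $s,t\ge0$, and $f=+\infty$ elsewhere. This closed proper convex function is of a kind familiar from examples of duality gaps. The two games below have no $y$-variables, as [1] permits, and satisfy all the hypotheses of [1, Theorem 3].

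**Example 1.** Take one node with $x_1=(s,t)$, $K_1=f$, and the global constraint $t=0$. Every point $(s,0)$ with $s\ge0$ solves Problem 1. However, $K_e=f(s,t)+\eta t$ is unbounded below for every $\eta$, so it has no saddle point.

In fact, the output diverges for every initial state and all parameters satisfying Assumption 2. By (10), the lengths $\|z^{k+1}-z^k\|_P$ are nonincreasing, so $z^k=O(k)$. Since $S_\Pi$ and $r$ are Lipschitz continuous, (8b) gives $g^k=O(k)$.

Let $(-\beta_k,-\gamma_k)$ be the subgradient of $f$ that appears in $g^k$. Following rays to infinity in the subgradient inequality shows that $\beta_ks+\gamma_kt\ge2\sqrt{st}$ for all $s,t\ge0$. Thus $\beta_k,\gamma_k>0$ and $\beta_k\gamma_k\ge1$. As $\gamma_k=O(k)$, it follows that $\sum_k\beta_k=\infty$. The coordinate $s$ is affected by neither $C^T$ nor $\Pi$, so (7) gives

$$\bar s^k=s^k,\qquad s^{k+1}=s^k+4\alpha\rho\beta_k.$$

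Hence $\bar s^k\to\infty$.

**Example 2.** It is not enough to assume that $K_e$ has a saddle point. Modify Example 1 by making the global constraint trivial, with $F_i=0$ and $c_i=0$. Add a second node that keeps a copy $(s',t')$ of $x_1$, with $K_2=0$ when $t'=0$ and $K_2=+\infty$ otherwise. The origin is now a saddle point of $K_e$.

The argument for $\sum_k\beta_k=\infty$ is unchanged. Subgradients of $K_2$ have no $s'$ component, so the average $\bar s^k$ of $s^k$ and its copy satisfies

$$\bar s^{k+1}=\bar s^k+2\alpha\rho\beta_k.$$

Again $\bar s^k\to\infty$. On the $\mathbf x$-variables this iteration is Algorithm 1 of [1], so [1, Theorem 1] also needs the correction.

### B. Sufficient Conditions

Here we use the subdifferential sum rule [13, Theorem 23.8]: for finitely many proper convex functions on $\mathbb R^n$, the subdifferential of the sum is the sum of the subdifferentials, provided some point lies in the domain of each polyhedral function and in the relative interior of the domain of each of the others.

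**Proposition 2.** *Let Assumption 1 hold. Suppose there is $(x^\circ,y^\circ)\in\mathcal F\times\mathcal G$ such that, for each $i$, either*

*(i) $(x^\circ,y^\circ)$ lies in the relative interior of $\operatorname{dom}K_i$; or*

*(ii) $K_i$ is a real-valued saddle function plus $\mu_{U_i\times V_i}$, where $U_i$ and $V_i$ are polyhedra containing $x^\circ$ and $y^\circ$, respectively.*

*Then every solution of Problem 1 is regular.*

*Proof.* Let $(x,y)$ be a saddle point of $L=K+\mu_{\mathcal F\times\mathcal G}$. Then

$$-\infty<L(x,y^\circ)\le L(x,y)\le L(x^\circ,y)<+\infty.$$

Hence $(x,y)\in\mathcal F\times\mathcal G$, and every $K_i(x,y)$ is finite. By the first assertion of Lemma 4 in the Appendix, $K_i$ is finite exactly on the product set $\operatorname{dom}K_i$. So $K_i(\cdot,y)$ is proper and convex, and its domain is the first factor of that set.

The point $x$ minimizes the sum of these functions and the indicator function of $\mathcal F$. In case (ii), split $K_i(\cdot,y)$ into its real-valued part and the indicator function of $U_i$. The sum rule then applies, with common point $x^\circ$, and gives the $x$-component of (3). The $y$-component follows in the same way. □

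Thus [1, Theorem 3] holds as printed for real-valued payoffs with polyhedral local constraints, and whenever the relative interior condition (i) holds at every node.

## VI. CONCLUSIONS

Under Assumptions 1 and 2, the state of the coordinator-free algorithm converges precisely when the game has a regular saddle point, and its output then converges to a solution. The proof rests on one orthogonality formula and the two equations (8). We have not characterized the irregular games, in which the output might converge although the state does not.

## APPENDIX: PROOF OF PROPOSITION 1

**Lemma 4.** *Let $f:\mathbb R^n\to[-\infty,+\infty]$ be convex, lower semicontinuous, and finite somewhere. Then $f>-\infty$ everywhere. For $q(x)=\|x-s\|^2/(2\sigma)$ with $\sigma>0$, the function $f+q$ has a unique minimizer $x^*$, every minimizing sequence converges to $x^*$, and $(s-x^*)/\sigma$ is a subgradient of $f$ at $x^*$.*

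*Proof.* Let $f(x_0)$ be finite. By semicontinuity, $f\ge f(x_0)-1$ on a closed ball of some radius $\varepsilon>0$ about $x_0$. Convexity then gives $f(x)\ge f(x_0)-1-\|x-x_0\|/\varepsilon$ for all $x$. Hence $f+q$ has compact sublevel sets and attains a finite minimum. The minimizer is unique by strict convexity, and it is the only cluster point of any minimizing sequence. Finally, for $t\in(0,1)$, minimality and convexity give

$$f(x)-f(x^*)\ge\frac{q(x^*)-q(x^*+t(x-x^*))}{t}.$$

Let $t\to0$. □

*Proof of Proposition 1.* If $w+\sigma g=w'+\sigma g'$ with $g\in T_K(w)$ and $g'\in T_K(w')$, then (2) forces $w=w'$. For existence, write $s=(s_x,s_y)$ and set

$$H(x,y)=K(x,y)+\frac{\|x-s_x\|^2-\|y-s_y\|^2}{2\sigma},\qquad\varphi(x)=\sup_yH(x,y).$$

By Lemma 4, $\varphi(x)$ is finite exactly when $K(x,\cdot)$ takes a finite value, and the supremum is then attained at a unique point $y(x)$. Since $K$ is proper, this happens for some $x$. The function $\varphi(x)-\|x-s_x\|^2/(2\sigma)$ is a supremum of lower semicontinuous convex functions. So Lemma 4 provides a minimizer $x^*$ of $\varphi$. Put $y^*=y(x^*)$ and $\theta=\varphi(x^*)=H(x^*,y^*)$.

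We claim that $H(x,y^*)\ge\theta$ for every $x$. By Lemma 4 this value is not $-\infty$, so we may assume that it is finite. Then $\varphi(x)$ is finite. For $t\in(0,1)$, let $x_t=(1-t)x^*+tx$. By convexity $\varphi(x_t)$ is finite, and with $y_t=y(x_t)$ we have

$$\theta\le H(x_t,y_t)\le(1-t)H(x^*,y_t)+tH(x,y_t).$$

Inserting $H(x^*,y_t)\le\theta$ gives $H(x,y_t)\ge\theta$. Inserting $H(x,y_t)\le\varphi(x)$ instead gives $H(x^*,y_t)\to\theta$ as $t\to0$, so $y_t\to y^*$ by Lemma 4. Upper semicontinuity in $y$ now proves the claim.

Thus $x^*$ minimizes $H(\cdot,y^*)$ and $y^*$ maximizes $H(x^*,\cdot)$. The last assertion of Lemma 4, applied in each variable, shows that $w=(x^*,y^*)$ satisfies $(s-w)/\sigma\in T_K(w)$. □
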